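# Exact Zeroth-Order Gradients from About √d Forward Passes and One Stored Number per Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

The gradient of a black-box model with $d$ parameters costs $d$ forward passes per sample. When many gradients share one Jacobian, stored Jacobian entries can replace passes, but in existing methods each stored number saves only one pass. We prove that far more can be saved. For every $\varepsilon>0$ and $n\ge d^{C(\varepsilon)}$ samples, a linear sketch of $O(d^{1+\varepsilon}/q^2)$ numbers per sample, built in one sweep, gives the **exact** gradient of **every** loss from $q$ passes per sample. In particular, one stored number per sample reduces the cost from $d$ to $O(d^{1/2+\varepsilon})$ passes. No structure is assumed of the Jacobian. We also determine the optimal tradeoff in two regimes. As $n\to\infty$, it is $\Theta(1/q)$ numbers per sample, independently of $d$. For polynomially overparameterized models, it is $d^2/q$ numbers in total, up to a factor $n^\varepsilon$ and the word length. As an application, we lower the dimension factor of zeroth-order finite-sum training from $d$ to $d^{1/2+\varepsilon}$ for nearly linear models with nonconvex losses.

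## 1 Introduction

Zeroth-order (ZO) optimization trains a model from forward evaluations alone. One evaluation reveals one directional derivative, whereas one backward pass reveals all $d$ partial derivatives. ZO methods pay for this difference with a factor $d$, either in evaluations or in variance [2, 3].

Sawada, Hikima and Niwa [1] showed that the model's outputs carry more usable information than its loss. By pairing Jacobian-vector products, they turn $q$ perturbations into $q(q-1)/2$ samples of the Fisher information matrix. The same perturbations still give only $q$ samples of the gradient [1, Table 2], and the resulting iteration bound remains linear in $d$ [1, Theorem 3.4]. This raises the question of whether a quadratic gain is possible for the gradient itself.

Without prior information about the model, it is not. With the whole Jacobian in memory, the problem is trivial. This paper shows that a sketch no larger than the list of labels is enough. Table 1 compares the costs, and our contributions are as follows.

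**Table 1:** Cost per sample of one gradient at a fixed Jacobian with $n$ rows and $d$ columns.

| Method | Passes | Stored numbers | Exact | Condition |
|---|---|---|---|---|
| Random perturbations [1, 2, 3] | $q$ | $0$ | no | |
| One-hot perturbations | $d$ | $0$ | yes | |
| Stored Jacobian [4] | $0$ | $d$ | yes | |
| Storing some columns | $q$ | $d-q$ | yes | |
| **Theorem 3.1** | $q$ | $(1+o(1))/q$ | yes | $n\to\infty$ |
| **Theorem 3.2** | $q$ | $O(d^{1+\varepsilon}/q^2)$ | yes | $n\ge d^{C}$ |
| **Theorem 3.3** | $q$ | $O(n^{\varepsilon}d^2/(nq))$ | yes | $d\ge n^{C}$ |

**Exact gradients from one pass (Subsection 3.1):** We encode the Jacobian as a polynomial. The product rule then splits any gradient into a stored term and a term that takes one pass per sample.

**A quadratic gain at polynomial size (Subsection 3.2):** Strong compression by this encoding takes exponentially many samples. Our main theorem needs only polynomially many. With one stored number per sample, it extracts $q^{2-\varepsilon}$ exact partial derivatives from $q$ passes.

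**Lower bounds (Subsection 3.3):** Theorems 3.1 and 3.3 are essentially optimal, even among adaptive algorithms with nonlinear memory. Theorem 3.2 is optimal up to $d^\varepsilon$ at both ends of its range.

**Faster training (Subsection 3.4):** The sketch improves the dimension dependence of variance-reduced ZO training when the model is close to its linearization.

## 2 Zeroth-order gradients with a sketch

### 2.1 Gradient computation

Let $f_i(\theta)\in\mathbb R$ be the black-box output on sample $i$, where $\theta\in\mathbb R^d$. For known losses $\ell_i$, put $\mathcal L(\theta)=\frac1n\sum_{i=1}^n\ell_i(f_i(\theta))$. A *pass* chooses $i$, $\theta$ and a perturbation $u$, and returns $f_i(\theta)$ and $\langle\nabla f_i(\theta),u\rangle$. This is the Jacobian-vector oracle of [1], counted per sample. Different samples may receive different perturbations unless we say that the perturbations are *shared*.

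Fix a point $\theta_0$. Let $J\in\mathbb R^{n\times d}$ have rows $J_i=\nabla f_i(\theta_0)$, which we treat as column vectors. The gradient of any loss at $\theta_0$ has the form

$$g=J^{\mathsf T}v=\sum_{i=1}^n v_iJ_i \tag{1}$$

for a known vector $v$. For $\mathcal L$ itself, $v_i=\ell_i'(f_i(\theta_0))/n$. Every gradient of the model linearized at $\theta_0$ also has this form.

An algorithm first reads $J$ once and keeps a sketch of $M$ numbers. It then receives arbitrary vectors $v$, and must return (1) for each using at most $q$ further passes per sample at $\theta_0$. We write $s=M/n$.

### 2.2 Linear schemes

A linear map $\mathcal D:\mathbb R^{n\times d}\to\mathbb R^{n\times d}$ has *width* at most $w$ if there are $y_{ia}\in\mathbb R^d$ and $U_{ia}\in\mathbb R^{d\times n}$ such that

$$\mathcal D(J)^{\mathsf T}v=\sum_{i=1}^n\ \sum_{1\le a\le w} y_{ia}\,\langle J_i,U_{ia}v\rangle\qquad\text{for all }J,v. \tag{2}$$

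The right-hand side takes $w$ passes per sample. *Shared width* is defined in the same way, with $U_{ia}$ independent of $i$.

A *$(q,M)$-scheme* is a decomposition of the identity map,

$$\mathcal I=\mathcal K+\mathcal N,\qquad \operatorname{width}\mathcal K\le q,\qquad \operatorname{rank}\mathcal N\le M. \tag{3}$$

It is *shared* if $\mathcal K$ has shared width at most $q$. A scheme does not depend on $J$.

### 2.3 Existing methods and related ideas

Derivative-free Gauss-Newton methods keep a Jacobian model [4] or its restriction to a subspace [5]. Adjoint-free least-squares solvers with little memory use random directions [6]. Lower bounds for transpose-free linear algebra [7, 8] concern algorithms that start with no information about the matrix. We know of no earlier ZO method that computes (1) with $q+s<d$.

Our constructions use ideas from other fields.

- Coded caching [9] combines stored sums with side information. Lemma C.1 is a signed version of that construction.
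- Recovery from one symbol per helper appears in the repair of Reed-Solomon codes [10]. Polynomial derivatives give a cube-root bound in private information retrieval [11].
- Hrubeš [12] uses anticommutation relations to split an identity tensor into pieces that have low rank in different senses.
- Expanding a Kronecker power and sorting its terms is a technique from upper bounds on matrix rigidity [13, 14].

The compression argument for Theorem 3.4(b) follows a standard pattern for data structures with small redundancy [15].

## 3 The proposed method

Algorithm 1 turns a scheme into a gradient method. Its output is exact by (2) and (3).

**Algorithm 1** Exact gradients from a sketch

> **Input:** a scheme (3), with $\mathcal K$ in the form (2) and $\mathcal N=\Psi\Phi$, where $\Phi$ maps into $\mathbb R^M$
>
> **Once:** set $\sigma=0$. For each sample $i$ and coordinate $c$, obtain $J_{ic}$ by one pass, add $J_{ic}\Phi(e_ie_c^{\mathsf T})$ to $\sigma$, and discard $J_{ic}$.
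>
> **For each $v$:**
> 1. Set $g=\Psi(\sigma)^{\mathsf T}v$.
> 2. For each $i$ and $a\le q$, make one pass on sample $i$ along $U_{ia}v$, and add $y_{ia}$ times the returned derivative to $g$.
> 3. Return $g$.

### 3.1 Exact gradients by the product rule

Let $\mathcal P_m$ be the space of homogeneous polynomials of degree $m\ge1$ in $z\in\mathbb R^d$, and suppose that $n=\dim\mathcal P_m=\binom{d+m-1}{m}$. Choose $y_1,\dots,y_n$ so that the powers $\langle y_i,z\rangle^m$ form a basis of $\mathcal P_m$. We store the coefficients of

$$P_J(z)=\sum_{i=1}^n\langle J_i,z\rangle\langle y_i,z\rangle^m\in\mathcal P_{m+1}. \tag{4}$$

The product rule gives

$$\nabla P_J(z)=\sum_i J_i\langle y_i,z\rangle^m+m\sum_i y_i\langle J_i,z\rangle\langle y_i,z\rangle^{m-1}.$$

Given $v$, let $\Lambda_v$ be the linear functional on $\mathcal P_m$ with $\Lambda_v(\langle y_i,z\rangle^m)=v_i$. Applying it to each coordinate yields

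$$J^{\mathsf T}v=\Lambda_v(\nabla P_J)+\sum_i y_i\langle J_i,u_i\rangle,\qquad u_i=-m\,\Lambda_v\big(z\,\langle y_i,z\rangle^{m-1}\big). \tag{5}$$

The first term uses only the sketch. The second takes one pass per sample. Grouping the samples extends this to every $q$.

**Theorem 3.1 (product-rule scheme).** *For integers $q,m\ge1$ and $n=q\binom{qd+m-1}{m}$, there is a $(q,M)$-scheme with*

$$\frac Mn=\frac1q\cdot\frac{qd+m}{m+1}. \tag{6}$$

*Consequently, for fixed $d$ and $q$, there are $(q,M)$-schemes with $M=(1+o(1))\,n/q$ as $n\to\infty$.*

Appendix A contains the proof.

### 3.2 A quadratic gain at polynomial size

To bring (6) down to $O(1/q)$, the number of samples must be exponential in $d$. Our main result removes this requirement at the price of a factor $d^{1+\varepsilon}/q$.

**Theorem 3.2 (main theorem).** *For every $\varepsilon\in(0,1]$ there is $C=2^{O(1/\varepsilon)}$ with the following property. For all $d\ge2$, $n\ge d^C$ and $q>0$, there is a $(q,M)$-scheme with*

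$$\frac Mn\le C\,\frac{d^{1+\varepsilon}}{q^2}. \tag{7}$$

The proof is in Appendix B. Its key observation is that the difference of two schemes is cheap in both resources, because $\mathcal K-\mathcal K'=\mathcal N'-\mathcal N$. Telescoping the schemes of Theorem 3.1 therefore splits the identity into pieces for which $\text{width}^2\times\text{rank}$ is small. This quantity is submultiplicative under Kronecker products. Each term of a large Kronecker power can then be either evaluated or stored, whichever is cheaper.

**Corollary 3.1.** *Fix $\varepsilon>0$. For a sufficiently large constant $C$, the following hold.*

1. *If $n\ge d^C$, one stored number and $O(d^{1/2+\varepsilon})$ passes per sample give every gradient (1).*
2. *If $n\ge d^C$, then $O(d^{1/3+\varepsilon})$ stored numbers and $O(d^{1/3+\varepsilon})$ passes per sample also suffice.*
3. *For any $d$ and any $n\ge q^C$, one stored number and $q$ passes per sample give the derivatives of every loss along $\Omega(q^{2-\varepsilon})$ arbitrary directions chosen when the sketch is built.*

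The first two statements are instances of (7). For the third, apply (7) to $JW$, where the columns of $W$ are the chosen directions. They may be preconditioned perturbations as in [1]. A Fisher matrix $F$ at $\theta_0$ takes only $d^2\le n$ numbers and can be accumulated during the same sweep. Statements 1 and 2 thus also give exact natural gradients $(F+\gamma I)^{-1}J^{\mathsf T}v$, with at most one more stored number per sample.

The same method applies when parameters outnumber samples. In that case the perturbations can be shared.

**Theorem 3.3 (overparameterized models).** *For every $\varepsilon\in(0,1]$ there is $C$ with the following property. For all $n\ge2$, $d\ge n^C$ and $q>0$, there is a shared $(q,M)$-scheme with*

$$M\le C\,n^\varepsilon\,\frac{d^2}{q}. \tag{8}$$

The proof is in Appendix C. Up to the factor $Cn^\varepsilon$, keeping $p$ parameter-sized vectors divides the number of passes by $p$.

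### 3.3 Lower bounds

A single real number can encode a whole matrix, so a lower bound must restrict either the operations or the precision. We treat both options.

Call a deterministic algorithm with sketch $\Sigma(J)\in\mathbb R^M$ *regular* if $\Sigma$ is differentiable at some $J^0$ and the following holds for a set of vectors $v$ of positive measure. For $J$ near $J^0$, the samples are visited in a fixed order, and each perturbation and the output are differentiable functions of $\Sigma(J)$ and the preceding answers.

Every finite computation tree using $+,-,\times,\div$ and comparisons is regular, since one of its branches is followed on an open set of pairs $(J,v)$.

**Theorem 3.4 (necessary memory).**

*(a) A regular algorithm that always returns $J^{\mathsf T}v$ with at most $q$ passes per sample, for an integer $q<d$, has $M\ge n/(q+1)$. If it makes at most $n/2$ passes in total, then $M\ge nd/2$.*

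*(b) Let $J$ have independent standard Gaussian entries, and let $1\le q\le d/2$. Consider any randomized adaptive algorithm with an $M$-bit sketch and at most $q$ passes per sample. If its output satisfies $\mathbb E\|\hat g-J^{\mathsf T}v\|^2\le d/16$ for every unit vector $v$, then*

$$M\ge\frac d5\min\Big\{n,\Big\lfloor\frac d{2q}\Big\rfloor\Big\}-1. \tag{9}$$

The proof is in Appendix D.

**Remark 3.1 (sharpness).**

- As $n\to\infty$, the optimal memory per sample lies between $1/(q+1)$ and $(1+o(1))/q$.
- For $d/n\le q\le d/2$, the bound (9) is at least $d^2/(20q)-1$. Theorem 3.3 is therefore optimal throughout this range, up to $n^\varepsilon$ and the word length.
- Part (a) matches $d/q^2$ at an average of $q=1/2$ and at $q=d-1$. Hence no power law in $q$ that holds over the whole range is polynomially better than $d/q^2$ anywhere in it. We do not prove that (7) is optimal at each intermediate $q$.

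### 3.4 Convergence analysis

Split each sample loss into its linearized part and a remainder:

$$\phi_i(\theta)=\ell_i\big(f_i(\theta_0)+\langle J_i,\theta-\theta_0\rangle\big),\qquad \psi_i(\theta)=\ell_i(f_i(\theta))-\phi_i(\theta).$$

**Assumption 3.1 (smoothness).** Each $\nabla\phi_i$ is $L$-Lipschitz, each $\nabla\psi_i$ is $L_R$-Lipschitz with $L_R\le L$, and $\mathcal L(\theta_0)-\inf\mathcal L\le\Delta$.

The losses may be nonconvex. For a model that is linear in its parameters, $L_R=0$.

**Theorem 3.5 (convergence rate).** *For every $\varepsilon\in(0,1]$ there is $C'$ such that the following holds under Assumption 3.1. Let $d\ge2$, $\zeta>0$ and $n\ge d^{C'}\log(2+L\Delta/\zeta^2)$. A randomized algorithm storing $O(n)$ numbers finds $\theta$ with $\|\nabla\mathcal L(\theta)\|\le\zeta$ with probability at least $0.9$. Its total number of passes, including those that build the sketch, is*

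$$O\!\left(nd+\big(d^{1/2+\varepsilon}L+dL_R\big)\frac{\sqrt n\,\Delta}{\zeta^2}\right). \tag{10}$$

The proof, in Appendix E, uses the SPIDER estimator [16]. The known ZO finite-sum bound is $O(nd+d\sqrt n\,L\Delta/\zeta^2)$ [16, 17], and it needs only loss values. Output access and $O(n)$ memory improve its second term polynomially whenever $L_R/L$ is polynomially small in $d$.

### 3.5 Practical considerations

**Workspace:** For fixed $\varepsilon$, the schemes of Theorems 3.2 and 3.3 are generated from tables of constant size. Each coefficient is a product of $O(\log(nd))$ table entries and can be recomputed when needed. Algorithm 1 therefore runs in polynomial time with $M+O(n+d)$ registers.

**Finite differences and rounding:** The number of coefficients and their magnitudes are polynomial in $nd$. Suppose that each stored number and each derivative along a unit vector has error at most $\delta$. By linearity, the output has error at most $(nd)^{O(1)}\delta\|v\|$. For polynomially bounded $J$, logarithmic word length suffices for inverse-polynomial accuracy.

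**Vector outputs:** Each output coordinate can be treated as a row of $J$. This multiplies the passes per input by the output dimension in Theorems 3.1 and 3.2. Shared schemes incur no such factor.

## 4 Examples

The entries below are evaluations of our formulas, not experiments.

**One pass:** For $m=1$ and $y_i=e_i$, identity (5) becomes $J^{\mathsf T}v=(J+J^{\mathsf T})v-Jv$. Table 2 lists cases of higher degree.

**Table 2:** Stored numbers per sample for exact gradients from one pass.

| $d$ | $m$ | $n$ | Storing columns | Theorem 3.1 |
|---|---|---|---|---|
| 350 | 2 | 61,425 | 349 | 117.3 |
| 50 | 4 | 292,825 | 49 | 10.8 |
| 20 | 6 | 177,100 | 19 | 3.7 |

**Small powers of $d$:** Polynomial savings in both resources begin well before $n=d^C$. Take the one-pass scheme in dimension $b$, with $\bar n=\binom{b+m-1}{m}$ and $\bar s=(b+m)/(m+1)$. Its two parts have (width, rank) at most $(1,b\bar n)$ and $(b,\bar s\bar n)$. Lemma B.1 with $\beta=1$, applied to its $k$-th Kronecker power, gives

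$$q,\ s\le\big(\sqrt b+\sqrt{b\bar s}\big)^k\qquad\text{for }d=b^k,\ n=\bar n^k.$$

**Table 3:** The resulting exponents, rounded up.

| $(b,m)$ | Samples $n$ | Bound on both $q$ and $s$ |
|---|---|---|
| $(100,1)$ | $d$ | $d^{0.955}$ |
| $(36,2)$ | $d^{1.82}$ | $d^{0.924}$ |
| $(16,16)$ | $d^{7.05}$ | $d^{0.812}$ |

## 5 Conclusion

The quadratic gain that output access gives for Fisher estimation has a counterpart for the gradient. After one sweep over a polynomially large dataset, one stored number per sample allows $q$ passes to return nearly $q^2$ exact partial derivatives. Repeated gradients at a fixed Jacobian therefore require neither $d$ passes nor $d$ stored numbers per sample.

## A Proof of Theorem 3.1 (product-rule scheme)

In each appendix, the supporting lemma follows the proof that uses it. Write $\mathcal D[j,c;i,x]$ for the coefficient of $J_{ix}$ in $\mathcal D(J)_{jc}$. Equation (2) is equivalent to

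$$\mathcal D[j,c;i,x]=\sum_{1\le a\le w}y_{ia}[c]\,U_{ia}[x,j]. \tag{11}$$

*Proof.* **The case $q=1$.** Powers of linear forms span $\mathcal P_m$. Indeed, if a functional $\Lambda$ vanishes on all of them, the polynomial $y\mapsto\Lambda(\langle y,z\rangle^m)$ is zero. Its coefficients show that $\Lambda$ vanishes on every monomial.

The vectors $y_i$ of Subsection 3.1 therefore exist. In (5), both $\Lambda_v$ and $u_i$ are linear in $v$. The second term defines a map $\mathcal K$ of width one. The first defines a map $\mathcal N$ that factors through $\mathcal P_{m+1}$, so

$$\operatorname{rank}\mathcal N\le\binom{d+m}{m+1}=n\,\frac{d+m}{m+1}.$$

**General $q$.** Index the rows by $(i,t)$ with $i\le n/q$ and $t\le q$. Concatenate the $q$ rows with the same $i$ to form an $(n/q)\times qd$ matrix. Apply the one-pass scheme in dimension $qd$, with data $y_i,U_i$, and undo the reshaping.

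The two parts still sum to the identity, and the rank is unchanged, which gives (6). The coefficients of the evaluated part are

$$\mathcal K[(j,t'),c;(i,t),x]=y_i[t',c]\,U_i[(t,x),j]=\sum_{a=1}^q y_i[a,c]\,\big(\mathbf 1_{a=t'}\,U_i[(t,x),j]\big).$$

By (11), its width is at most $q$.

**Large $n$.** Choose $m$ so that (6) is as close to $1/q$ as desired. Repeat this scheme over blocks of rows and restrict to $n$ rows, using Lemma A.1. The incomplete last block adds a number of registers independent of $n$. □

**Lemma A.1 (operations on linear maps).**

1. *Every map has width at most $d$ and rank at most $nd$.*
2. *Width, shared width and rank are subadditive, and are submultiplicative under Kronecker products.*
3. *Repeating a map over $B$ blocks of rows does not increase its width and multiplies its rank by $B$. Repeating it over $B$ blocks of columns multiplies its shared width and its rank by at most $B$.*
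4. *Restricting a scheme to subsets of the rows and columns gives a scheme with the same bounds.*

*Proof.* For part 1, take $y_{ia}=e_a$ and $U_{ia}[x,j]=\mathcal D[j,a;i,x]$.

For part 2, the statements about rank are standard. For sums, concatenate the representations (11). The Kronecker product acts on $nn'\times dd'$ matrices, and its coefficients are products of the coefficients of its factors. It has a representation (11) with vectors $y_{ia}\otimes y'_{i'a'}$ and matrices $U_{ia}\otimes U'_{i'a'}$. Both operations preserve sharing.

For part 3, take the Kronecker product with the identity on $\mathbb R^{B\times1}$ or on $\mathbb R^{1\times B}$. Both have rank $B$. The first has width one, and the second has shared width at most $B$.

For part 4, restrict the index ranges in (11) and in the matrix of $\mathcal N$. □

## B Proof of Theorem 3.2 (main theorem)

*Proof.* Put $h=\lceil11/\varepsilon\rceil$ and $b=2^h$.

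**Step 1: schemes of constant size.** For $0\le j<h$, apply Theorem 3.1 in dimension $b$ with $2^j$ passes and degree $m_j=2^jb$. This scheme stores at most $2^{1-j}$ numbers per row. Its number of rows is

$$n_j=2^j\binom{2m_j-1}{m_j}\le8^{m_j}.$$

Let $\bar n=\prod_{j<h}n_j\le8^{b^2}$. Repeating over blocks of rows gives schemes $(\mathcal K_j,\mathcal N_j)$ on the common space $\mathbb R^{\bar n\times b}$ with

$$\operatorname{width}\mathcal K_j\le2^j,\qquad\operatorname{rank}\mathcal N_j\le2^{1-j}\bar n. \tag{12}$$

Set $\mathcal K_h=\mathcal I$ and $\mathcal N_h=0$. Then (12) also holds for $j=h$.

**Step 2: telescoping.** Define

$$\mathcal D_0=\mathcal K_0,\qquad\mathcal D_j=\mathcal K_j-\mathcal K_{j-1}=\mathcal N_{j-1}-\mathcal N_j\quad(1\le j\le h).$$

These maps sum to $\mathcal I$. By (12) and Lemma A.1, their widths and ranks are bounded by

$$(w_0,r_0)=(1,\ b\bar n),\qquad(w_j,r_j)=\big(\tfrac32\,2^j,\ 6\cdot2^{-j}\bar n\big)\quad(j\ge1).$$

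For $j\ge1$ we have $w_j^2r_j=13.5\cdot2^j\bar n$. Summing a geometric series gives

$$\bar\mu:=\sum_{j=0}^h(w_j^2r_j)^{1/3}\le\Big(1+\frac{13.5^{1/3}}{1-2^{-1/3}}\Big)(b\bar n)^{1/3}\le12.6\,(b\bar n)^{1/3}.$$

Since $12.6^3<2^{11}\le b^\varepsilon$, it follows that

$$\bar\mu^3\le b^{1+\varepsilon}\bar n. \tag{13}$$

**Step 3: the Kronecker power.** Let $k=\lceil\log_bd\rceil$ and $C=6b^2$. Then $d\le b^k\le bd$. Also $k\le2\log_2d$, so $\bar n^k\le d^C\le n$. On $\bar n^k\times b^k$ matrices,

$$\mathcal I=\sum_{j_1,\dots,j_k}\mathcal D_{j_1}\otimes\cdots\otimes\mathcal D_{j_k}.$$

Repeat this decomposition over $B=\lceil n/\bar n^k\rceil$ blocks of rows, and note that $B\bar n^k\le2n$. Each term has width at most $w=\prod_tw_{j_t}$ and rank at most $r=B\prod_tr_{j_t}$.

The sum $\mu$ of $(w^2r)^{1/3}$ over all terms factorizes as $B^{1/3}\bar\mu^k$. By (13),

$$\mu^3\le B\bar n^k(b^k)^{1+\varepsilon}\le2n(bd)^{1+\varepsilon}\le C\,n\,d^{1+\varepsilon}.$$

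Apply Lemma B.1 with $\beta=2$, and restrict to $n$ rows and $d$ columns. This gives (7). □

**Lemma B.1 (evaluate or store).** *Suppose that $\mathcal I=\sum_t\mathcal D_t$ is a finite sum, where $\mathcal D_t$ has width at most $w_t>0$ and rank at most $r_t>0$. For $\beta>0$, put*

$$\mu_t=(w_t^\beta r_t)^{1/(\beta+1)},\qquad\mu=\sum_t\mu_t.$$

*For every $q>0$ there is a $(q,\ \mu^{\beta+1}/q^\beta)$-scheme. The same holds for shared width and shared schemes.*

*Proof.* Let $\mathcal K$ be the sum of the terms with $w_t\le q\mu_t/\mu$. Its width is at most $q$. Every other term satisfies

$$r_t=\frac{\mu_t^{\beta+1}}{w_t^\beta}<\mu_t\Big(\frac\mu q\Big)^\beta.$$

The sum $\mathcal N$ of those terms therefore has rank at most $\mu^{\beta+1}/q^\beta$. □

## C Proof of Theorem 3.3 (overparameterized models)

*Proof.* Choose an integer $h\ge1$ with $8(2h+1)^2\le2^{\varepsilon h}$. Put $b=2^h$, $\bar d=b!$ and $\tau_m=m/(b-m+1)$ for $0\le m\le b$.

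Repeat each scheme of Lemma C.1 over blocks of columns. This gives schemes $(\mathcal K_m,\mathcal N_m)$ on $\mathbb R^{b\times\bar d}$ with $\mathcal K_0=0$ and $\mathcal N_b=0$. The shared width of $\mathcal K_m$ is at most $\tau_m\bar d$. For $m<b$, the rank of $\mathcal N_m$ is at most $\bar d/\tau_{m+1}$.

Set $m_0=0$. While $m_{j-1}<b$, let $m_j$ be the largest $m\le b$ with $\tau_m\le2\tau_{m_{j-1}+1}$. The numbers $\tau_{m_{j-1}+1}$ more than double at each step and lie in $[1/b,b]$. The sequence therefore reaches $b$ within $2h+1$ steps.

The maps

$$\mathcal D_j=\mathcal K_{m_j}-\mathcal K_{m_{j-1}}=\mathcal N_{m_{j-1}}-\mathcal N_{m_j}$$

sum to $\mathcal I$. They have shared width at most $w_j=2\tau_{m_j}\bar d$ and rank at most $r_j=2\bar d/\tau_{m_{j-1}+1}$. Thus $w_jr_j\le8\bar d^2$, and

$$\bar\mu:=\sum_j(w_jr_j)^{1/2}\le\sqrt8\,(2h+1)\,\bar d\le b^{\varepsilon/2}\bar d.$$

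Let $k=\lceil\log_bn\rceil$ and $C=\max\{2\log_2\bar d,\ 4b\}$. Then $\bar d^k\le n^C\le d$. Expand the $k$-th Kronecker power, and repeat it over $B=\lceil d/\bar d^k\rceil$ blocks of columns. Lemma B.1 applies with $\beta=1$ and

$$\mu^2=(B\bar\mu^k)^2\le4d^2(b^k)^\varepsilon\le C\,n^\varepsilon d^2.$$

Restricting to $n$ rows and $d$ columns gives (8). □

**Lemma C.1 (exterior-algebra scheme).** *For $0\le m\le b$, there is a shared $\big(\binom b{m-1},\binom b{m+1}\big)$-scheme on $b\times\binom bm$ matrices.*

*Proof.* Regard each row $J_i$ as an element of $\bigwedge^m\mathbb R^b$, with its standard orthonormal basis. Store

$$\omega=\sum_ie_i\wedge J_i\in\textstyle\bigwedge^{m+1}\mathbb R^b.$$

Let $\iota_v$ be contraction with $v$, which is the adjoint of $x\mapsto v\wedge x$. Sum the identity $\iota_v(e_i\wedge J_i)=v_iJ_i-e_i\wedge\iota_vJ_i$ over $i$, and expand $\iota_vJ_i$ in the standard basis $e_S$. This gives

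$$\sum_iv_iJ_i=\iota_v\omega+\sum_i\sum_{|S|=m-1}(e_i\wedge e_S)\,\langle J_i,v\wedge e_S\rangle.$$

The perturbations $v\wedge e_S$ are linear in $v$ and independent of $i$. □

## D Proof of Theorem 3.4 (necessary memory)

*Proof of (a).* Write the derivative of $\Sigma$ at $J^0$ as $E\mapsto(\langle A_l,E\rangle)_{l\le M}$, with $A_l\in\mathbb R^{n\times d}$. Fix $v$ in the set given by regularity. Let $V_i$ be the span of the perturbations used on sample $i$ when $J=J^0$.

Suppose that $\langle A_l,E\rangle=0$ for all $l$ and that $E_i\perp V_i$ for all $i$. Run the algorithm on $J^0+tE$ and differentiate at $t=0$. The sketch has derivative zero. If all preceding answers have derivative zero, so does the next perturbation $u(t)$. The next answer then has derivative

$$\langle E_i,u(0)\rangle+\langle J_i^0,u'(0)\rangle=0.$$

By induction, the output has derivative zero. The output is exact, so

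$$E^{\mathsf T}v=0. \tag{14}$$

By linear duality, for each $c\le q+1$ there are numbers $z_{lc}$ such that, for every $i$, row $i$ of

$$ve_c^{\mathsf T}-\sum_lz_{lc}A_l$$

lies in $V_i$. Since $\dim V_i\le q$, these $q+1$ rows are linearly dependent for each fixed $i$. Keeping their first $q+1$ coordinates gives

$$\det\big(v_iI_{q+1}-G_i(z)\big)=0\quad(1\le i\le n),\qquad G_i(z)_{cc'}=\sum_lz_{lc}(A_l)_{ic'}. \tag{15}$$

For each $z\in\mathbb R^{M(q+1)}$, only finitely many $v$ satisfy (15). The real algebraic set of solutions $(z,v)$ thus has dimension at most $M(q+1)$, and so does its projection onto $v$ [18]. This projection contains a subset of $\mathbb R^n$ of positive measure. Hence $n\le M(q+1)$.

Now suppose that at most $n/2$ passes are made in total. There are finitely many sets of samples. So some set $I$ with $|I|\ge n/2$ is unvisited for a set of vectors $v$ that is not null, and these vectors span $\mathbb R^n$. If $E$ is supported on the rows in $I$ and is orthogonal to all $A_l$, then (14) forces $E=0$. Hence $M\ge|I|d\ge nd/2$. □

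*Proof of (b).* Let $k=\min\{n,\lfloor d/(2q)\rfloor\}$. Run the algorithm on $v=e_1,\dots,e_k$, each time from the same sketch. Fix its random bits so that the expected total squared error is at most $kd/16$. By Markov's inequality, the total squared error is at most $kd/8$ with probability at least $1/2$.

Now replace the sketch by a fixed $M$-bit string, and stop any run that would exceed its budget. The resulting procedure makes at most $kq\le d/2$ adaptive linear measurements of each row.

Conditioned on its transcript, the components of the rows orthogonal to their measured directions are independent standard Gaussians. This follows by induction on the measurements. The total squared error is therefore at least $\|X+a\|^2$, where $a$ is determined by the transcript and $X$ is standard Gaussian in dimension $p\ge kd/2$.

For every $a$, we have $\mathbb E\exp(-\frac32\|X+a\|^2)\le2^{-p}$. Thus

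$$\Pr\big(\|X+a\|^2\le kd/8\big)\le e^{3kd/16}\,2^{-kd/2}\le2^{-kd/5}.$$

A union bound over the $2^M$ strings gives $1/2\le2^{M-kd/5}$, which is (9). □

## E Proof of Theorem 3.5 (convergence rate)

*Proof.* Take $C$ from Theorem 3.2, and put

$$\xi=\frac\zeta{400},\qquad\eta=\frac\xi L,\qquad T=\Big\lceil\frac{L\Delta}{\xi^2}\Big\rceil,\qquad B=\lceil d^C\rceil,\qquad q=\big\lceil(Cd^{1+\varepsilon})^{1/2}\big\rceil.$$

We may assume that $\Delta>0$. Take $C'$ large enough that $n\ge B^2$. Add fewer than $B$ samples with zero loss so that $B$ divides $n$. This multiplies the objective by a factor in $[1/2,1]$, so it suffices to reach gradient norm $200\xi$ for the new objective.

**Sketches.** Partition the samples uniformly at random into blocks of size $B$. For each block, build the sketch of Theorem 3.2 with $q$ passes. This takes $nd$ passes and at most $n$ stored numbers.

For any $\theta$, one pass along $\theta-\theta_0$ gives the argument of $\ell_i$ in $\phi_i(\theta)$. The mean of $\nabla\phi_i(\theta)$ over a block can therefore be computed exactly with $q+1$ passes per sample.

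Condition on the event in Lemma E.1. For sufficiently large $C'$, its probability is at least $0.99$.

**Iteration.** Set $\theta_{t+1}=\theta_t-\eta\hat g_t/\|\hat g_t\|$, with no move if $\hat g_t=0$. Here $\hat g_t$ is the sum of two estimators, one for the mean of the $\nabla\phi_i$ and one for the mean of the $\nabla\psi_i$. Each is reset to its exact value periodically, starting at $t=0$. Between resets, each is updated by an unbiased sample mean of the gradient differences between $\theta_t$ and $\theta_{t-1}$.

- For $\phi$, draw $r=\lceil\sqrt n/B\rceil$ independent blocks per step and reset every $rB$ steps. By Lemma E.1, each update has conditional variance at most $36\xi^2/(rB)$.
- For $\psi$, put $\rho=\max\{L_R/L,\ n^{-1/2}\}$. Draw $\lceil\rho\sqrt n\rceil$ independent samples per step and reset every $\lceil\sqrt n/\rho\rceil$ steps. Each $\nabla\psi_i$ is computed with $O(d)$ passes. Each update has conditional variance at most $\rho\xi^2/\sqrt n$.

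The update errors are martingale differences. The two mean squared errors are therefore at most $36\xi^2$ and $\xi^2$. With $g_t=\nabla\mathcal L(\theta_t)$, this gives $\mathbb E\|\hat g_t-g_t\|\le7\xi$.

Since $\mathcal L$ is $2L$-smooth,

$$\mathcal L(\theta_{t+1})\le\mathcal L(\theta_t)-\eta\|g_t\|+2\eta\|\hat g_t-g_t\|+L\eta^2.$$

Summing over $t<T$ yields

$$\frac1T\sum_{t<T}\mathbb E\|g_t\|\le\frac\Delta{\eta T}+14\xi+L\eta\le16\xi.$$

Return the iterate at a uniformly random index, chosen in advance. Its gradient norm exceeds $200\xi$ with conditional probability at most $0.08$. The overall failure probability is below $0.1$.

**Cost.** Since $\sqrt n\le rB\le2\sqrt n$, the first estimator uses $O(qn+qT\sqrt n)$ passes. The second uses $O(dn+dT\rho\sqrt n)$. Substitute $T=O(1+L\Delta/\zeta^2)$ and $\rho\sqrt n\le1+\sqrt n\,L_R/L$. Using $q=O(d)$ and $d\le\sqrt n$ gives (10). □

**Lemma E.1 (fixed blocks have small variance).** *Put $\delta_i=\nabla\phi_i(\theta)-\nabla\phi_i(\theta')$. Let $\Gamma(\theta,\theta')$ be the average, over the blocks, of the squared distance between the block mean and the overall mean of the $\delta_i$. Except with probability at most*

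$$(3T\sqrt B)^{2d}\exp\big(-n/(1000B^2)\big),$$

*we have $\Gamma(\theta,\theta')\le36\xi^2/B$ for all $\theta,\theta'$ within distance $T\eta$ of $\theta_0$ that satisfy $\|\theta-\theta'\|\le\eta$.*

*Proof.* Take an $(\eta/\sqrt B)$-net of this ball with at most $(3T\sqrt B)^d$ points. Fix two net points at distance at most $3\eta$. Then $\|\delta_i\|\le3\xi$, so sampling without replacement gives $\mathbb E\Gamma\le9\xi^2/B$.

Exchanging two samples changes at most two block means, each by at most $6\xi/B$. Every block mean is within $6\xi$ of the overall mean. Hence $\Gamma$ changes by at most $c=144\xi^2/n$.

We use Azuma's inequality for permutations [19]: a function of a uniform permutation of $n$ items that changes by at most $c$ under each transposition exceeds its mean by $x$ with probability at most $\exp(-x^2/(2nc^2))$. Take $x=7\xi^2/B$ and a union bound over the pairs of net points. Outside an event of the stated probability, $\Gamma\le16\xi^2/B$ for all these pairs.

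Finally, $\sqrt\Gamma$ is a seminorm of $(\delta_i)_i$ that is bounded by $\max_i\|\delta_i\|$. It is therefore $L$-Lipschitz in each of $\theta$ and $\theta'$. Rounding both points to the net gives

$$\sqrt{\Gamma(\theta,\theta')}\le\frac{4\xi}{\sqrt B}+\frac{2L\eta}{\sqrt B}=\frac{6\xi}{\sqrt B}.\qquad\square$$

## F Limitations and future work

First, the exponents $C$ are very large. Theorems 3.2, 3.3 and 3.5 are statements about oracle complexity and do not yet give practical optimizers. At ordinary dataset sizes, we have shown only the smaller gains of Section 4.

Second, a sketch describes one Jacobian and takes $d$ passes per sample to build. The saving comes from reusing it, so it disappears when the model is far from its linearization.

Third, measurement errors can be amplified polynomially. The results suit high-precision evaluations and do not establish a gain on noise-limited hardware.

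Fourth, for polynomial $n$ and intermediate $q$, a gap remains between the lower bound $1/(q+1)$ and the upper bound $O(d^{1+\varepsilon}/q^2)$ on memory per sample. We do not know whether about $\sqrt d$ passes are necessary when one number per sample is stored.
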